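# CONSISTENCY THRESHOLDS FOR SEMI-PARAMETRIC ESTIMATES UNDER BIASED SAMPLING

Claude

*Autonomous unpublished manuscript*

**Abstract:** A sample of size $n$ has density proportional to $wf_\theta$. Here $w$ is an unknown positive function that increases to one, and $f_\theta$ belongs to an exponential family that is identified by its right tail. An unbiased sample of size $m=O(n)$ may also be available. Sun and Woodroofe (1997) estimated $(w,\theta)$ by penalized likelihood, and proved consistency when the penalty parameter $\alpha_n$ tends to zero more slowly than $n^{-1/2}\log^2 n$. With the floor on the estimate of $w$ taken to be $O(\alpha_n)$, strong consistency is proved here with $n^{-2/3}\log^{4/3}n$ in place of that rate. For continuous families that satisfy smoothness and tail conditions, the exact boundary is found. When $m=0$ and $\alpha_n\to0$, the estimator is consistent for every $w$ if and only if $\alpha_n(n\tau_n)^{2/3}\to\infty$, where $\tau_n$ is $\log n$, $\sqrt{\log n}$ and $\log\log n$ for the exponential, normal and two-parameter gamma families. The boundary is found for all $m=O(n)$ if $\theta$ is a scalar, and outside a logarithmic window near $m=n^{1/3}$ otherwise. Under the same conditions, if $m=O(n^{1/3})$ and $\alpha_n=n^{-a}$ with $2/3<a\le1$, then even $\theta$ is estimated inconsistently, for every $w$.

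*Key words and phrases:* Consistency, exponential family, greatest convex minorant, penalized likelihood, selection bias.

## 1. Introduction

*The Problem.* A population has density

$$f_\theta(y)=\exp\{\theta'T(y)-\psi(\theta)\},\qquad y\in\mathcal Y\subseteq\mathbb R,\quad\theta\in\Omega\subseteq\mathbb R^p,\tag{1}$$

with respect to a measure $\Lambda$. A member with value $y$ is recorded with probability $w(y)$, where $w$ is unknown, positive and non-decreasing, and $w(\infty)=1$. The recorded values $X_1,\dots,X_n$ have density $wf_\theta/\kappa$, where $\kappa=\int wf_\theta\,d\Lambda$. There may also be a complete sample $Y_1,\dots,Y_m$ from $f_\theta$. When the number of unrecorded members is unknown, Sun and Woodroofe (1997), cited below as SW, maximize

$$\sum_{i=1}^n\log\frac{w(X_i)f_\theta(X_i)}{\kappa}+\sum_{j=1}^m\log f_\theta(Y_j)-\frac{n\alpha_n}{\kappa}\tag{2}$$

subject to a floor $w\ge\epsilon_n$. Their Theorem 2 gives strong consistency if $\alpha_n\to0$ and $\alpha_nn^{1/2}/\log^2n\to\infty$. This excludes the choice $\alpha_n=cn^{-2/3}$ discussed in their last section, and it does not tell how much penalty is actually needed.

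Suppose that $\alpha_n\to0$, $\epsilon_n=O(\alpha_n)$ and $m=O(n)$. Under the identifiability condition of SW, it is shown below that $\alpha_nn^{2/3}/\log^{4/3}n\to\infty$ is enough for strong consistency. If $m$ is proportional to $n$, then $n\alpha_n\to\infty$ is enough for consistency in probability.

The main result is a necessary and sufficient condition. It concerns continuous families satisfying Condition R of Section 2. In these, $T_1$ is increasing and has the lightest right tail among the linear combinations of $T$, and $\tau_n$ denotes the order of the largest of $n$ values of $T_1$. The estimator is consistent in probability for every $w$ if and only if

$$n\alpha_n\to\infty\qquad\text{and}\qquad\frac{n\alpha_n+m/\tau_n^2}{(n/\tau_n^2)^{1/3}}\to\infty.\tag{3}$$

For $p=1$ this holds for all $m=O(n)$. For $p\ge2$ it is proved when $m=O(n^{1/3}\tau_n^{4/3})$ and when $m/(n^{1/3}\log^{10/3}n)\to\infty$.

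*Examples.* With $m=0$, the results read as follows.

1. *Exponential.* Consistency for every $w$ holds if and only if $\alpha_nn^{2/3}(\log n)^{2/3}\to\infty$.
2. *Normal and lognormal.* With unknown location, and known or unknown scale, the condition is $\alpha_nn^{2/3}(\log n)^{1/3}\to\infty$.
3. *Gamma.* With unknown shape, and known or unknown scale, the condition is $\alpha_nn^{2/3}(\log\log n)^{2/3}\to\infty$.
4. *Poisson and geometric.* Here $n\alpha_n/\log^2n\to\infty$ is sufficient.

Informally, (3) arises as follows. Decreasing $\theta_1$ by $d$ relaxes the monotonicity constraint on the fitted density. Where $w$ is flat, the extra freedom to fit noise is worth about $(nd^2)^{1/3}$ in log likelihood. In exchange, $\log(1/\kappa)$ grows by about $d\tau_n$, and the complete sample charges about $md^2$. Condition (3) compares these amounts at $d=1/\tau_n$.

When $\theta$ is known and $f_\theta$ is continuous, the problem reduces to estimating a monotone density at an endpoint. Woodroofe and Sun (1993) introduced the penalty for that problem, where $\alpha_n$ may be nearly as small as $1/n$, and Sun and Woodroofe (1996) studied the optimal order $n^{-2/3}$. See also Kulikov and Lopuhaä (2006) and Balabdaoui et al. (2011), and Woodroofe and Sun (1999) for testing. The second part of (3) has no counterpart there. That isotonic fits have about $n^{1/3}$ degrees of freedom is familiar from Meyer and Woodroofe (2000). The issue here is how that amount changes with $\theta$.

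Among related models, Sun and Wang (2006) take $w$ parametric and the density smooth, and Rufibach (2011) computes monotone weights in meta-analysis. Ma et al. (2024) obtain logarithmic minimax rates for a normal mean under bounded, non-monotone selection. For the estimator (2), Theorem 2 of SW appears to be the best earlier result.

Section 2 contains the conditions and some elementary bounds, and Section 3 the basic inequalities for the estimator. Sufficient conditions are proved in Section 4 (Theorems 1 and 2). Section 5 proves the equivalence (Theorem 3) and the inconsistency of $\hat\theta$ (Theorem 4). The examples are verified in Section 6, and Section 7 lists what remains open. Two likelihood inequalities are proved in the Appendix.

## 2. Preliminaries

*The Model.* Throughout, $\Omega$ is the natural parameter space and is open, $\Lambda[y,\infty)>0$ for every $y$, and

**(A)** for each $v\ne0$, the function $v'T$ is $\Lambda$-essentially unbounded on every interval $[y,\infty)$.

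This is condition (19) of SW, read modulo null sets. It makes the family minimal. Let $W$ be the set of non-decreasing functions with values in $[0,1]$ and $w(\infty)=1$. The true values are $\theta^o\in\Omega$ and $w^o\in W$, with $w^o>0$ on $\mathcal Y$. To a pair $(w,\theta)$ associate

$$K=1/\kappa,\qquad h=Kw,\qquad g=hf_\theta,\qquad\delta=\|\theta-\theta^o\|.$$

Hats and superscripts carry over to these quantities. Let $F_\theta$ be the distribution with density $f_\theta$, and write $f=f_{\theta^o}$ and $F=F_{\theta^o}$. Let $P$ have density $f^*=h^of$. Then $P\le K^oF$, and $P$ and $F$ have the same null sets.

The sequences $X_1,X_2,\ldots\sim P$ and $Y_1,Y_2,\ldots\sim F$ are i.i.d. and independent of each other. The empirical distribution of $X_1,\dots,X_n$ is $P_n$. The sample size $n$, which is binomial in SW, is conditioned on. It is assumed throughout that

$$0<\alpha=\alpha_n\to0,\qquad0\le\epsilon=\epsilon_n=O(\alpha_n),\qquad m=m_n=O(n).$$

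The letters $c$ and $C$ denote positive non-random constants that do not depend on $n$. *Eventually* means for all large $n$, w.p.1. A *tail* is a set $(y,\infty)$ or $[y,\infty)$, with $y\ge-\infty$. All the arguments apply along subsequences of $n$.

*Some Conditions.* Condition R consists of the following three requirements. It is not used in Theorem 1.

**(R1)** $\mathcal Y$ is an open interval on which $\Lambda$ has a positive continuous Lebesgue density. The function $T$ is continuously differentiable, $\dot T_1>0$, and each $T_j$ is piecewise monotone with finitely many pieces.

**(R2)** There is a sequence $\tau=\tau_n\to\infty$ such that, for large $n$, $F\{T_1>x\tau_n\}\le n^{-x}$ for all $x\ge1$.

**(R3)** There is a $c_0>0$ such that, for each $y_0\in\mathcal Y$ and all large $n$,

$$\inf_{\|v\|=1,\ a\in\mathbb R}F\{y\ge y_0:\ |v'T(y)-a|\ge c_0\tau_n\}\ge n^{-1/2}.$$

Since $\|T\|$ has an exponential moment under $F$, there is a $C_0$ such that, for large $n$,

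$$F\{\|T\|>xC_0\log n\}\le n^{-3x},\qquad x\ge1.\tag{4}$$

Let $S_n=\{\|T\|\le C_0\log n\}$. By (4), (R3) forces $\tau_n=O(\log n)$. Write

$$\Gamma=\Gamma_n=(n/\tau_n^2)^{1/3}.$$

*Properties.* Let $\bar T=\int T\,dP_n$ and $\ell_Y(\theta)=\sum_{j\le m}\log(f_\theta/f)(Y_j)$.

**Lemma 1.** *Eventually, for all $\theta\in\Omega$,*

$$\psi(\theta)-\theta'\bar T\ge c\|\theta\|-C\qquad\text{and}\qquad\ell_Y(\theta)\le C(1+\delta)\log n-\frac{cm\delta^2}{1+\delta}.$$

**Proof.** The limit $\int T\,dP$ of $\bar T$ lies in the open set $\nabla\psi(\Omega)$ (SW, Lemma 1), and $\nabla\psi$ is a homeomorphism onto that set (Brown (1986), Theorem 3.6). So, for small $c$ and $\theta\neq0$, $\bar T+c\theta/\|\theta\|=\nabla\psi(\vartheta)$ with $\vartheta$ in a fixed compact subset of $\Omega$. The first bound follows from $\psi(\theta)\ge\psi(\vartheta)+(\theta-\vartheta)'\nabla\psi(\vartheta)$.

Let $\Sigma_m=\sum_{j\le m}[T(Y_j)-\nabla\psi(\theta^o)]$. Since $\psi$ is convex and $\nabla^2\psi(\theta^o)$ is positive definite, $\ell_Y(\theta)\le\delta\|\Sigma_m\|-2cm\delta^2/(1+\delta)$. By the law of the iterated logarithm, $\|\Sigma_m\|^2\le m\log n$ eventually. Then $\delta\|\Sigma_m\|\le cm\delta^2/(1+\delta)+(1+\delta)(\log n)/(4c)$. ∎

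Call a sequence $\sigma_n\to\infty$ a *tail scale* if, for some $y_1$ and all large $n$,

$$F\{y\ge y_1:\|T(y)\|>x\sigma_n\}\le n^{-x},\qquad x\ge1.$$

By (4), $C_0\log n$ is always a tail scale. Under Condition R with $p=1$, so is $\tau_n$.

**Lemma 2.** *If $\sigma_n$ is a tail scale and $\sigma_n\|\theta_n-\theta^o\|\to0$, then $|F_{\theta_n}(A)-F(A)|\le o(1)[F(A)+1/n]$, uniformly over tails $A$.*

**Proof.** Since $|\log(f_{\theta_n}/f)|\le\delta_n(\|T\|+C)$, the ratio $f_{\theta_n}/f$ tends to one uniformly on $\{\|T\|\le2\sigma_n\}$. Under both distributions, the rest of $[y_1,\infty)$ has probability at most $2\sum_{k\ge2}n^{-k}e^{(k+1)\sigma_n\delta_n}=O(n^{-2})$. This settles the tails contained in $[y_1,\infty)$. For the others, $F(A)$ is bounded below and $\|f_{\theta_n}-f\|_1\to0$. ∎

**Lemma 3.** *For $\eta>0$, let $\beta_n(\eta)=\sup_An[P_n(A)-(1+\eta)P(A)]^+$, where $A$ ranges over tails. Then $\beta_n(\eta)=O_p(1)$, and $\beta_n(\eta)=O(\log n)$ w.p.1.*

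**Proof.** By the quantile transformation, $\beta_n(\eta)$ is stochastically bounded by $\max_{1\le k\le n}[N_k-(1+\eta)(k-1)]$, where $N_k$ is binomial $(n,k/n)$. For $t>0$, the $k$th term exceeds $x$ with probability at most $\exp\{k(e^t-1)-t(1+\eta)(k-1)-tx\}$. Choose $t$ with $e^t-1<t(1+\eta)$ and sum over $k$. This gives $\Pr\{\beta_n(\eta)>x\}\le Ce^{-tx}$, and both assertions follow. ∎

## 3. Penalized Maximum Likelihood Estimators

*The Estimator.* Let $\ell(g)=\sum_{i\le n}\log(g/f^*)(X_i)$. Apart from a term free of the parameters, (2) equals

$$M(w,\theta)=\ell(g)+\ell_Y(\theta)-n\alpha K.$$

Below, $(\hat w,\hat\theta)$ is any estimator in $W\times\Omega$ for which $\hat w\ge\epsilon$ and, eventually,

$$M(\hat w,\hat\theta)\ge\sup\{M(w,\theta):w\in W,\ w\ge\epsilon,\ \theta\in\Omega\}-o(n\alpha),$$

with a non-random remainder. It is *consistent* if $\int|\hat w-w^o|\,dF+\hat\delta\to0$ in probability, and *strongly consistent* if this holds w.p.1. Consistency implies $\hat K\to K^o$ and $\|\hat g-f^*\|_1\to0$ in probability.

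Replacing $w$ by $w\vee\epsilon$ lowers $M$ by at most $nK\int(\epsilon-w)^+dF_\theta$. So, for every $(w,\theta)\in W\times\Omega$,

$$M(\hat w,\hat\theta)\ge M(w,\theta)-n\alpha\big[CKF_\theta\{w<\epsilon\}+o(1)\big].\tag{5}$$

In particular, $M(\hat w,\hat\theta)\ge-n\alpha[K^o+o(1)]$.

*A Basic Inequality.* Let $H^2(g_1,g_2)=\int(\sqrt{g_1}-\sqrt{g_2})^2d\Lambda$ and

$$b_n=n^{1/3}\log^{4/3}n.$$

In the *lattice case*, where $\mathcal Y$ consists of integers and $T_1(y)=y$, let $b_n=\log^2n$ instead. The following bound is proved in the Appendix.

**Proposition 1.** *For each $C_1$ there is a $C$ such that, eventually,*

$$\ell(g)+\tfrac14nH^2(g,f^*)\le Cb_n$$

*for all $(w,\theta)$ with $K\le n^2$ and $\|\theta\|+|\psi(\theta)|\le C_1\log n$.*

**Lemma 4.** *Eventually,*

$$\|\hat\theta\|+|\psi(\hat\theta)|+\alpha\hat K\le C(1+\log\hat K),\tag{6}$$

*and, whenever $\hat K\le n^2$,*

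$$n\alpha\hat K+\tfrac14nH^2(\hat g,f^*)+\frac{cm\hat\delta^2}{1+\hat\delta}\le n\alpha[K^o+o(1)]+Cb_n.\tag{7}$$

*If $\liminf n\alpha>0$, then $\hat K\le n^2$ eventually, and $\|\hat g-f^*\|_1\to0$ w.p.1.*

**Proof.** The average of $\log f^*(X_i)$ has a finite limit, because $w^o|\log w^o|$ is bounded. Since $\hat w\le1$, Lemma 1 gives

$$-Cn\le M(\hat w,\hat\theta)\le n[\log\hat K-\alpha\hat K+\hat\theta'\bar T-\psi(\hat\theta)+C]+C(1+\hat\delta)\log n.$$

Together with the first part of Lemma 1, this bounds $\|\hat\theta\|+\alpha\hat K$, and then $|\psi(\hat\theta)|$, as in (6). If $\hat K\le n^2$, then Proposition 1 applies by (6). With Lemma 1 and (5) it gives (7). If $n\alpha\ge c$, then (6) gives $\hat K\le Cn(1+\log\hat K)$, so that $\hat K\le n^2$. Finally, $\|\hat g-f^*\|_1\le2H(\hat g,f^*)$. ∎

*Truncation.* The next lemma bounds the likelihood lost by cutting off the top of $h$.

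**Lemma 5.** *Let $h\ge0$ be non-decreasing with $\int h\,dF_\theta=1$. Let $a\ge1$ and $\beta\ge0$ satisfy*

$$nP_n(A)\le anF_\theta(A)+\beta\qquad\text{for all tails }A.\tag{8}$$

*Put $\nu=\int(h-a)^+dF_\theta$ and $g_a=(h\wedge a)f_\theta/(1-\nu)$. Then*

$$\ell(g_a)\ge\ell(hf_\theta)-\beta\log^+h(\max_iX_i).$$

*The density $g_a$ corresponds to $w_a=(h\wedge a)/[h(\infty)\wedge a]\in W$, with $K\le a/(1-\nu)$. If $(h,\theta)=(\hat h,\hat\theta)$, then*

$$n\alpha\hat K\le n\alpha\Big[\frac a{1-\nu}+o(1)\Big]+\beta\log\hat K.\tag{9}$$

**Proof.** Let $u=a\vee h(\max_iX_i)$. The sets $\{h>t\}$ are tails or empty, so

$$\sum_i\log^+\frac{h(X_i)}a=\int_a^unP_n\{h>t\}\frac{dt}t\le n\nu+\beta\log\frac ua.$$

Normalization adds $-n\log(1-\nu)\ge n\nu$ to the log likelihood, and this proves the first inequality. For (9), compare $(\hat w,\hat\theta)$ with $(w_a,\hat\theta)$, noting that $w_a\ge\hat w\ge\epsilon$. ∎

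## 4. Consistency

*Two Criteria.* The compactness and identifiability argument in part (i) below is that of SW.

**Lemma 6.** (i) *If $(\hat K-K^o)^+\to0$ in probability, the estimator is consistent. If this holds w.p.1, it is strongly consistent.*

(ii) *Let $\sigma_n$ be a tail scale. If $\sigma_n\hat\delta\to0$ in probability and $n\alpha\to\infty$, the estimator is consistent. If $\sigma_n\hat\delta\to0$ w.p.1 and $n\alpha/\log n\to\infty$, it is strongly consistent.*

**Proof.** (i) By passing to subsequences, it suffices to treat convergence w.p.1. By (6) and the lower semicontinuity of $\psi$, $\hat\theta$ stays in a compact subset of $\Omega$. By (7), $\hat g\to f^*$ in $L_1$. Helly's theorem shows that every subsequence has a further one along which $\hat\theta\to\theta$, $\hat K\to K\le K^o$, and $\hat h\to h\le K$ pointwise.

Then $hf_\theta=h^of$ a.e. Both $h$ and $h^o$ are bounded away from zero and infinity on some tail. So (A) gives $\theta=\theta^o$ and $h=h^o$ a.e. Hence $K\ge h^o(\infty)=K^o$, and $\hat w=\hat h/\hat K\to w^o$ a.e.

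(ii) Fix $\eta>0$. By Lemma 2 and $P\le K^oF$, condition (8) holds for $\hat\theta$ with $a=(1+\eta)^2K^o$ and $\beta=\beta_n(\eta)+1$. It holds with probability approaching one in the first case, and eventually in the second. In the corresponding sense,

$$\nu\le\|\hat g-f^*\|_1+a\|f_{\hat\theta}-f\|_1\to0,$$

and $\beta/(n\alpha)\to0$ by Lemma 3. So (9) gives $(\hat K-a)^+\to0$. Since $\eta$ is arbitrary, (i) applies. ∎

*General Families.* The first theorem requires no smoothness of $T$, $\Lambda$ or $w^o$.

**Theorem 1.** *Suppose that*

$$\omega_n:=\frac{n\alpha_n+m/\log^2n}{b_n}\to\infty.$$

*If $n\alpha_n\to\infty$, the estimator is consistent. If $n\alpha_n/\log n\to\infty$, it is strongly consistent. In particular, it is strongly consistent if $n\alpha_n/b_n\to\infty$.*

**Proof.** Along the $n$ for which $n\alpha\ge\sqrt{\omega_n}\,b_n$, (7) gives $\hat K\le K^o+o(1)$ w.p.1, and Lemma 6(i) applies. Along the other large $n$, $m\ge\frac12\omega_nb_n\log^2n$. Then (7) gives $\hat\delta^2/(1+\hat\delta)\le C/(\sqrt{\omega_n}\log^2n)$, and Lemma 6(ii) applies with $\sigma_n=C_0\log n$. ∎

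**Remark.** SW state their theorem for any floor with $\alpha_n<\epsilon_n\to0$, so the assumption $\epsilon_n=O(\alpha_n)$ is narrower in this respect. Their proof treats the cost of replacing $w^o$ by $w^o\vee\epsilon_n$ as negligible, which requires some restriction of this kind. That replacement is the only use of the assumption in Theorem 1. So Theorem 1 holds for any floor $\epsilon_n\to0$ with $\int(\epsilon_n-w^o)^+dF=o(\alpha_n)$.

*Continuous Families.* To go below $b_n$, the estimator is compared with a density that has parameter $\theta^o$ and fits nearly the same noise. First, $\hat\delta$ is related to $\hat K$.

**Lemma 7.** *Suppose that Condition R holds and $\alpha=o(n^{-1/2})$.*

(i) *If $\liminf n\alpha>0$, then $\tau\hat\delta\le C(1+\log\hat K)$ eventually.*

(ii) *If the estimator is consistent, then $\tau\hat\delta\to0$ in probability.*

**Proof.** In both cases one may work on the event $\hat K\le n^2$, where $H^2(\hat g,f^*)=o(n^{-1/2})$ by (7). Fix $y_0\in\mathcal Y$ and $\eta>0$, and let $B=\{y\ge y_0:|\log(\hat g/f^*)|>\eta\}$. For large $n$,

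$$F(B)\le\frac{H^2(\hat g,f^*)}{h^o(y_0)(1-e^{-\eta/2})^2}<n^{-1/2}.$$

Now $\log(\hat g/f^*)=\log\hat w-\log w^o+(\hat\theta-\theta^o)'T-a$ for some $a$ not depending on $y$. By (R3), there is a $y\ge y_0$ outside $B$ with $|(\hat\theta-\theta^o)'T(y)-a|\ge c_0\tau\hat\delta$. Therefore

$$c_0\tau\hat\delta\le\eta-\log\hat w(y_0)-\log w^o(y_0).$$

For (i), observe that $\hat K\hat w(y_0)\ge\int_{y\le y_0}\hat g\,d\Lambda\to P(-\infty,y_0]>0$. For (ii), $\hat w(y_0)\to w^o(y_0)$ in probability at continuity points of $w^o$. Take such a $y_0$ large, and $\eta$ small. ∎

Fix $y_*\in\mathcal Y$ and let $U(y)=\int_{y_*}^y\|\dot T(z)\|\,dz$. Then $(\theta-\theta^o)'T+\delta U$ is non-decreasing. By (R1), $|U|\le C(1+\|T\|)$, so $|U|$ has an exponential moment under $P$. Let $\mathcal R_\delta$ be the class of positive functions $r$ for which

$$\int r\,dP\le1\qquad\text{and}\qquad\log r+\delta U\text{ is non-decreasing}.$$

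The next lemma uses isotonic regression (see Robertson, Wright and Dykstra (1988)). Inequality (10) is the lemma of Marshall (1970).

**Lemma 8.** *Suppose that (R1) holds. Let $g=hf_\theta$ be a density with $h$ positive, non-decreasing and right continuous. Then there is a positive non-decreasing $\bar h$ with $\int\bar h\,dF=1$ such that $g/(\bar hf)\in\mathcal R_\delta$ and*

$$\Big|\int_A\bar h\,dF-P(A)\Big|\le\|g-f^*\|_1\qquad\text{for all tails }A.\tag{10}$$

**Proof.** Change variables so that $F$ is uniform on $(0,1)$. Let $q=g/f$ and $Q(y)=\int_0^yq$. Let $\bar Q$ be the greatest convex minorant of $Q$, and $\bar h$ its right derivative. Then $\bar h$ is positive and integrates to one. The function $Q^o(y)=\int_0^yh^o$ is convex. So, with $e=\|g-f^*\|_1$, one has $Q^o-e\le\bar Q\le Q\le Q^o+e$, which proves (10).

On the contact set $\{Q=\bar Q\}$, $q=\bar h$ a.e. On each component $I$ of its complement, $\bar h$ is constant and

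$$\int_Ih^o(q-\bar h)=-\int_I(Q-\bar Q)\,dh^o\le0.$$

Hence $r=q/\bar h$ satisfies $\int r\,dP\le\int h^o=1$.

The function $\chi=\log q+\delta U$ is non-decreasing, and it remains to show that $\chi-\log\bar h$ is too. At an interior contact point $z$, the function $Q-\bar Q$ has a minimum. So

$$q(z-)\le\bar h(z-)\qquad\text{and}\qquad\bar h(z)\le q(z).$$

Let $x<y$. If $(x,y]$ contains no contact point, then $\bar h(x)=\bar h(y)$, and there is nothing to prove. Otherwise, let $x_1$ and $y_1$ be the infimum and the maximum of the contact points in $(x,y]$. Then $\bar h(y)=\bar h(y_1)\le q(y_1)$, so

$$\chi(y)-\log\bar h(y)\ge\delta U(y_1).$$

If $x_1>x$, then $\bar h(x)=\bar h(x_1-)\ge q(x_1-)$. If $x_1=x$, then letting contact points decrease to $x$ gives $\bar h(x)\ge q(x)$. In both cases $\chi(x)-\log\bar h(x)\le\delta U(x_1)\le\delta U(y_1)$. ∎

The following bound, proved in the Appendix, controls the likelihood lost in this projection.

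**Proposition 2.** *Suppose that (R1) holds, and let $J=J_n$ be integers with $n^{0.3}\le J\le n^{1/3}$. There are random variables $Z_n=O_p(1)$ such that, with probability approaching one,*

$$\sum_{i=1}^n\log r(X_i)\le Z_n\big(J+\delta\sqrt{n/J}\big)\qquad\text{for all }\delta\ge0\text{ and }r\in\mathcal R_\delta.$$

**Theorem 2.** *Under Condition R, the estimator is consistent in each of the following cases:*

(i) $n\alpha_n/\Gamma_n\to\infty$;

(ii) $p=1$, $n\alpha_n\to\infty$, *and* $m/(\tau_n^2\Gamma_n)\to\infty$.

**Proof.** By Theorem 1 and a subsequence argument, one may assume that $n\alpha=O(b_n)$. Apply Lemma 8 to $g=hf_{\hat\theta}$, where $h(y)=(1-1/n)\hat h(y+)+1/n$. Here $\ell(g)\ge\ell(\hat g)-2$, and $\|g-f^*\|_1\to0$ by Lemma 4. Proposition 2 with $J=\lceil\Gamma\rceil$ gives

$$\ell(\bar hf)\ge\ell(\hat g)-O_p(\Gamma)(1+\tau\hat\delta).$$

Next apply Lemma 5 to $(\bar h,\theta^o)$, with $a=(1+\eta)K^o$ and $\beta=\beta_n(\eta)$. Taking $A=\{\bar h>a\}$ in (10) and using $P\le aF$ shows that $\nu\to0$. Also,

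$$\bar h(\max X_i)\le1/F[\max X_i,\infty)=O_p(n),$$

so truncation costs $O_p(\log n)$. Finally, $\{w_a<\epsilon\}\subseteq\{\bar h<a\epsilon\}$. By (10), the latter set has $P$-probability at most $a\epsilon+o(1)$, so its $F$-probability tends to zero.

Now use (5) with the pair $(w_a,\theta^o)$, together with Lemma 1 and the bound $\hat\delta\le C\log n$ from Lemma 4. This yields

$$n\alpha\hat K+\frac{cm\hat\delta^2}{1+\hat\delta}\le n\alpha[(1+\eta)K^o+o_p(1)]+O_p(\Gamma)(1+\tau\hat\delta).\tag{11}$$

In case (i), (11) and Lemma 7(i) give $\hat K\le(1+\eta)K^o+o_p(1)(1+\log\hat K)$. Since $\eta$ is arbitrary, Lemma 6(i) applies.

In case (ii), one may assume by (i) that $n\alpha=O(\Gamma)$. Then (11) gives $(\tau\hat\delta)^2/(1+\tau\hat\delta)^2=O_p(\tau^2\Gamma/m)=o_p(1)$. So Lemma 6(ii) applies with $\sigma_n=\tau_n$. ∎

## 5. Inconsistency

*A Perturbation.* If the penalty is too small, any estimate near the truth can be improved by decreasing $\theta_1$ and inserting a data dependent sawtooth. Let $e_1$ be the first coordinate vector.

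**Lemma 9.** *Suppose that Condition R holds and that $\hat\delta+\|\hat g-f^*\|_1\to0$ in probability. Fix $0<s\le1$ and put $d=s/\tau$. Suppose that either*

(a) $J=\lceil n^{1/3}\rceil$, *or*

(b) *$w^o$ is constant on a non-degenerate subinterval of $\mathcal Y$, and $J=\lceil(nd^2)^{1/3}\rceil$.*

*Then there are constants $c_1,C>0$, not depending on $s$, with the following property. With probability approaching one, $\theta=\hat\theta-de_1\in\Omega$ and there is a $w=\phi\hat w\in W$ for which*

$$\ell(g)\ge\ell(\hat g)+c_1d\sqrt{n/J}-Cnd\hat\delta/J^2,\tag{12}$$

$$\ell_Y(\theta)\ge\ell_Y(\hat\theta)-Cmd(d+\hat\delta)-O_p(d\sqrt m).\tag{13}$$

*Moreover, $K=\hat Ke^{2s}[1+o_p(1)]$, and $\phi\to e^{-2s}$ uniformly on compact subsets of $\mathcal Y$.*

**Proof.** Inequality (13) follows from the mean value theorem and $\|\Sigma_m\|=O_p(\sqrt m)$.

Take a non-degenerate compact interval $I\subset\mathcal Y$, on which $w^o$ is constant in case (b). Divide it into intervals $I_1,\dots,I_J$ of equal length. On $I$, both $\dot T_1$ and the Lebesgue density of $F$ lie between positive constants. On $I_j$ let $r_j=\exp\{-d(T_1-t_j)\}$, with $t_j$ chosen so that

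$$\int_{I_j}(r_j-1)\,dF=0.\tag{14}$$

Then $t_j=T_1(z_j)$ for some $z_j\in I_j$, and $|\log r_j|\le Cd/J$. Let $V_j=\sum_{X_i\in I_j}\log r_j(X_i)$. Put $r=r_j$ on those $I_j$ for which $V_j>0$, and $r=1$ elsewhere. Define

$$\phi=r\exp\{d(T_1\wedge2\tau)-2s\}.$$

The function $re^{dT_1}$ equals $e^{dt_j}$ on each selected interval and $e^{dT_1}$ elsewhere. So, for large $n$, $\phi$ is non-decreasing with limit one, and $w\in W$. The assertion about compact sets is clear. Further,

$$g=\frac{\hat g\,r\,e^{-d(T_1-2\tau)^+}}Z,\qquad K=\frac{\hat K}Z\,e^{2s+\psi(\theta)-\psi(\hat\theta)},$$

where $Z$ normalizes $g$. Since $r\to1$ uniformly and $\hat g\to f^*$ in $L_1$, one has $Z\to1$ in probability. This gives the assertion about $K$.

A more precise upper bound for $Z$ is needed. The function $r_j-1$ changes sign from positive to negative at $z_j$, and $\hat h$ is non-decreasing. Also, $\hat h\le1/F_{\hat\theta}[\max I,\infty)\le C$ on $I$, and $f_{\hat\theta}/f$ oscillates by at most $C\hat\delta/J$ on $I_j$. So, by (14),

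$$\int_{I_j}(r_j-1)\hat g\,d\Lambda\le\hat h(z_j)\int_{I_j}(r_j-1)\,dF_{\hat\theta}\le Cd\hat\delta/J^3.$$

Thus $Z\le1+Cd\hat\delta/J^2$. By (R2), $T_1(X_i)\le2\tau$ for all $i\le n$ with probability approaching one. In that case,

$$\ell(g)\ge\ell(\hat g)+\sum_jV_j^+-Cnd\hat\delta/J^2.$$

It remains to bound $\sum_jV_j^+$ from below. Each $V_j$ is a sum of $n$ i.i.d. terms bounded by $Cd/J$. These have second moment of exact order $d^2/J^3$ and mean $O(d/J^2)$. So the standard deviation $s_j$ of $V_j$ has exact order $d(n/J^3)^{1/2}$. Let $o_j$ be the oscillation of $h^o$ on $I_j$. Then (14) and $\log r_j\ge(r_j-1)-(r_j-1)^2$ give

$$EV_j/s_j\ge-C(n/J^3)^{1/2}(Jo_j+d).$$

In case (b), $o_j=0$ and the right side is at least $-C$. In case (a), the same bound holds for at least half of the $j$, because $\sum o_j\le K^o$. The Berry–Esseen error for $V_j$ is $O(\sqrt{J/n})$. So $\Pr(V_j\ge s_j)\ge c$ for these $j$, and

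$$E\sum_jV_j^+\ge2c_1d\sqrt{n/J}.$$

Changing one observation changes $\sum_jV_j^+$ by at most $Cd/J$. By the inequality of Efron and Stein (1981), its variance is at most $Cnd^2/J^2=o(d^2n/J)$. Chebyshev's inequality now gives (12). ∎

*The Threshold.* The main result can now be proved.

**Theorem 3.** *Suppose that Condition R holds, and that*

$$p=1,\qquad\text{or}\qquad m=O(n^{1/3}\tau_n^{4/3}),\qquad\text{or}\qquad\frac m{n^{1/3}\log^{10/3}n}\to\infty.\tag{15}$$

*If (3) holds, then the estimator is consistent for every positive $w^o\in W$. Conversely, if it is consistent for one positive $w^o\in W$ that is constant on a non-degenerate subinterval of $\mathcal Y$, then (3) holds.*

**Proof.** Note that $\tau^2\Gamma=n^{1/3}\tau^{4/3}$. Under (3), every subsequence has a further one along which $n\alpha/\Gamma\to\infty$ or $m/(\tau^2\Gamma)\to\infty$. In the first case Theorem 2(i) applies. In the second, the middle alternative in (15) is excluded, so Theorem 2(ii) or Theorem 1 applies.

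For the converse, assume consistency. Suppose first that $n\alpha+m/\tau^2\le C\Gamma$ along a subsequence. Then $\tau\hat\delta\to0$ in probability, by Lemma 7(ii). Consider the pair $(w,\theta)$ of Lemma 9(b).

By (12), it increases $\ell$ by at least $[c_1s^{2/3}+o_p(1)]\Gamma$. By (13), it decreases $\ell_Y$ by at most $[Cs^2+o_p(1)]\Gamma$. It increases the penalty by at most $[Cs+o_p(1)]\Gamma$. Also $F_\theta\{w<\epsilon\}\to0$ in probability, because $\theta\to\theta^o$ and $w\to e^{-2s}w^o>0$ in $F$-measure. So (5) gives

$$c_1s^{2/3}\le Cs+o_p(1),$$

with $C$ not depending on $s$. This is false for small $s$, and the second part of (3) follows.

Suppose next that $n\alpha\le C$ along a subsequence. By what was just proved, the first or the third alternative in (15) holds. Under the first, $\tau\hat\delta\to0$ by Lemma 7(ii). Under the third, $\hat\delta\log n\to0$ by (7). Let $A$ be a tail with $F(A)=1/n$. In both cases Lemma 2 gives $nF_{\hat\theta}(A)\to1$ in probability.

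Replacing $\hat w$ by $\hat w(1+1_A)/2$ at most doubles $\hat K$, and it increases $\ell$ by at least

$$nP_n(A)\log2-n\hat KF_{\hat\theta}(A).$$

So (5) implies that $nP_n(A)\le C$ with probability approaching one. But $nP_n(A)$ has a limiting Poisson distribution with mean $K^o$. This contradiction proves the first part of (3). ∎

*The Parameter $\theta$.* With a smaller power of $n$ in the penalty, the failure reaches $\hat\theta$ and occurs for every selection function.

**Theorem 4.** *Suppose that Condition R holds, $m=O(n^{1/3})$, $\liminf n\alpha_n>0$, and $\alpha_n=O(n^{-2/3-\eta})$ for some $\eta>0$. Then, for every positive $w^o\in W$, $\hat\theta$ does not converge to $\theta^o$ in probability.*

**Proof.** Suppose that it does. By Lemma 4, $\hat K\le n^2$ eventually and $\|\hat g-f^*\|_1\to0$. On $S_n$, $f\le n^{o_p(1)}f_{\hat\theta}$. So, by (4), condition (8) holds for $\hat\theta$ with $a=n^{\eta/2}$ and $\beta=\beta_n(1)+1$, with probability approaching one. Moreover, $\nu\le\int(\hat g-K^of_{\hat\theta})^+d\Lambda=o_p(1)$. By (9),

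$$n\alpha\hat K=O_p(n^{1/3-\eta/2}+\log n)=o_p(n^{1/3}/\tau).$$

Apply Lemma 9(a) with $s=1$. The gain in $\ell$ is at least $[c_1+o_p(1)]n^{1/3}/\tau$. The loss in $\ell_Y$ is $o_p(n^{1/3}/\tau)$. The change in the penalty and the last term of (5) are both $O_p(n\alpha\hat K)$. This contradicts (5). ∎

## 6. Examples

In Examples 1–3, conditions (A) and (R1) are immediate, and (R2) follows from the usual tail bounds. For (R3), consider unit intervals beginning at $y_0$ and at the points $z_k$ given below. Each has probability at least $n^{-1/2}$ for large $n$. If the inequality in (R3) fails for some $(v,a)$, then these intervals contain points $x_0$ and $x_k$ with

$$|v'[T(x_k)-T(x_0)]|<2c_0\tau.\tag{16}$$

It suffices to show that this is impossible for large $n$, for a small $c_0$ not depending on $y_0$.

**Example 1.** For the exponential family with true rate $\lambda$, take $T(y)=y$, $\tau=\lambda^{-1}\log n$ and $z_1=\tau/4$. Then (16) fails if $c_0<1/8$.

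**Example 2.** For the normal family with true variance $\sigma^2$, take $T(y)=(y,-y^2/2)'$, $\tau=2\sigma\sqrt{\log n}$ and $z_k=k\tau/8$, $k=1,2$. Dividing (16) by $x_k-x_0$ gives

$$|v_1-v_2(x_k+x_0)/2|\le17c_0,\qquad k=1,2.$$

So $|v_1|+\tau|v_2|\le Cc_0$ with an absolute constant $C$. This contradicts $\|v\|=1$ for small $c_0$. Known variance is the case $v_2=0$. The lognormal family follows by taking logarithms.

**Example 3.** For the gamma family, take $T(y)=(\log y,-y)'$, $\tau=2\log\log n$ and $z_k=(\log n)^{k/4}$, $k=1,2$. The case $k=2$ of (16) gives $v_2=O(\tau/\sqrt{\log n})$. Hence $v_2x_1\to0$ and $|v_1|\to1$. The case $k=1$ then fails if $c_0<1/16$. Known scale is the case $v_2=0$.

**Example 4.** The Poisson and geometric families fall under the lattice case of Theorem 1.

## 7. Concluding Remarks

*The Choice of $\alpha_n$.* Under Condition R, the choice $\alpha_n=cn^{-2/3}$ gives consistency for every $c>0$, every $p$ and every $m=O(n)$, by Theorem 2(i). The margin is only the factor $\tau_n^{2/3}$. For this choice, (7) and Lemma 7(ii) also give

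$$H(\hat g,f^*)=O(n^{-1/3}\log^{2/3}n)\ \text{ w.p.1},\qquad\|\hat\theta-\theta^o\|=o_p(1/\tau_n).$$

In contrast, $\alpha_n=(\log n)/n$ gives consistency when $m$ is proportional to $n$, but under Condition R it makes $\hat\theta$ inconsistent when $m=O(n^{1/3})$.

*Open Cases.* For $p\ge2$, the exact boundary is not determined in the window excluded by (15). For a fixed strictly increasing $w^o$ and $m=O(n^{1/3})$, Theorems 2 and 4 determine the exponent $2/3$ but not the slowly varying factor. The lattice condition is only shown to be sufficient. Limiting distributions and data driven penalties are not treated.

## A. Appendix: Two Likelihood Inequalities

Let $\rho(t)=e^t-1-t$. This function is convex, $\rho(t)\ge(e^{t/2}-1)^2$ for all $t$, and $\rho(t)\le t^2$ for $|t|\le1$. Also,

$$\sup_t\,[x|t|-\rho(t)]\le x^2,\qquad0\le x\le1.\tag{A.1}$$

Proposition 1 belongs to the class of likelihood ratio bounds developed by van de Geer (1993) and Wong and Shen (1995). The affinity bound (A.2) is their standard starting point. Here the optimality conditions for isotonic estimation take the place of chaining.

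**Proof of Proposition 1.** By (4), $X_1,\dots,X_n\in S_n$ eventually. For integrable $g\ge0$, let $\Pi(g)=\ell(g)-n(\int g\,d\Lambda-1)$. If $g$ is non-random, then $Ee^{\ell(g)/2}=(\int\sqrt{gf^*}\,d\Lambda)^n$, and so

$$E\exp\{\tfrac12[\Pi(g)+nH^2(g,f^*)]\}\le1.\tag{A.2}$$

The problem will be reduced to a finite, non-random family of functions.

*Discretization.* Let $(w,\theta)$ be as in the proposition, and let $g_0=g1_{S_n}$. Since $H^2(g,f^*)\le H^2(g_0,f^*)+\int(g-g_0)\,d\Lambda$,

$$\ell(g)+\tfrac14nH^2(g,f^*)\le\Pi(g_0)+\tfrac14nH^2(g_0,f^*).$$

There is a non-random set of at most $n^C$ points $\vartheta\in\Omega$ such that each admissible $\theta$ has $\|\theta-\vartheta\|+|\psi(\theta)-\psi(\vartheta)|\le n^{-2}$ for one of them. For that point, $|\log(f_\theta/f_\vartheta)|\le1/n$ on $S_n$.

Using the quantiles of $F_\vartheta$, partition the line into $O(n^4)$ cells. Each cell is a single point or an interval of $F_\vartheta$-probability at most $n^{-4}$. On each cell, let $h_1$ be the larger of $1/n$ and the supremum of $h$. Since $h$ is monotone and at most $n^2$, $\int(h_1-h)\,dF_\vartheta\le2/n$. So $g_1=h_1f_\vartheta1_{S_n}$ satisfies $g_1\ge e^{-1/n}g_0$ and $\|g_1-g_0\|_1\le4/n$. Hence

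$$\Pi(g_0)+nH^2(g_0,g_1)\le\Pi(g_1)+9.\tag{A.3}$$

*Maximization.* Let $\Xi$ be the compact convex set of non-decreasing functions that are constant on cells and take values in $[-\log n,2\log n]$. Let $\tilde\xi$ maximize $\Pi(e^\xi f_\vartheta1_{S_n})$ over $\Xi$, and let $\tilde g=e^{\tilde\xi}f_\vartheta1_{S_n}$. Put $L(u)=\sum u(X_i)-n\int u\tilde g\,d\Lambda$. Then

$$\Pi(\tilde ge^u)=\Pi(\tilde g)+L(u)-n\int\rho(u)\tilde g\,d\Lambda.$$

Optimality gives $L(\log h_1-\tilde\xi)\le0$, and therefore

$$\Pi(g_1)+nH^2(g_1,\tilde g)\le\Pi(\tilde g).\tag{A.4}$$

It also gives $L(1\{\tilde\xi=t\})=0$ for $-\log n<t<2\log n$, and $L(1\{\tilde\xi>-\log n\})\ge0$. The last inequality implies $\int\tilde g\,d\Lambda\le1+1/n\le2$.

*Rounding.* Divide $[-\log n,2\log n]$ into $k\ge3\log n$ steps of length $\eta=3(\log n)/k$. Round $\tilde\xi$ down to this grid, and let $g_2$ be the resulting function in place of $\tilde g$. The rounding error is constant on the level sets of $\tilde\xi$ and vanishes at the two extreme levels. So $L$ vanishes on it, and

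$$\Pi(\tilde g)+nH^2(\tilde g,g_2)\le\Pi(g_2)+4n\eta^2.\tag{A.5}$$

By the triangle inequality, $\frac14H^2(g_0,f^*)$ is at most the sum of the squared distances along $g_0,g_1,\tilde g,g_2,f^*$. So (A.3)–(A.5) give

$$\ell(g)+\tfrac14nH^2(g,f^*)\le\Pi(g_2)+nH^2(g_2,f^*)+4n\eta^2+9.$$

The function $g_2$ is determined by $\vartheta$ and $k$ cell boundaries. It therefore belongs to a non-random family with at most $e^{Ck\log n}$ members. By (A.2), Markov's inequality and the Borel–Cantelli lemma, the right side is eventually at most

$$Ck\log n+36n(\log n)^2/k^2.$$

Take $k=\lceil(n\log n)^{1/3}\rceil$.

In the lattice case $S_n$ has $O(\log n)$ points. With $k=n$, the family then has at most $e^{C\log^2n}$ members, and the bound is $C\log^2n$. ∎

**Proof of Proposition 2.** Partition $\mathcal Y$ into consecutive intervals $I_1,\dots,I_J$ whose $P$-probabilities $p_j$ are proportional to $\min(j,J+1-j)^{3/2}$. Neighboring probabilities differ by a factor of less than three, and $p_1$ has exact order $J^{-5/2}$. Let $O=I_1\cup I_2\cup I_{J-1}\cup I_J$, so that $nP(O)=O(n^{1/4})$.

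Let $D_j$ be the supremum of $n|P_n(B)-P(B)|$ over intervals $B\subseteq I_j$. For a uniform empirical distribution function $G_n$, the process $[G_n(t)-t]/(1-t)$ is a martingale. So Doob's inequality gives $ED_j^2\le Cnp_j$.

*A crude bound.* Given $r\in\mathcal R_\delta$, let $\xi=\log(r\vee n^{-1})$. Then $\xi+\delta U$ is non-decreasing and $\int e^\xi dP\le1+1/n$. It suffices to bound $\sum\xi(X_i)$.

Choose $C_2$ so that $P\{|U|>C_2\log n\}\le n^{-3}$. Let $G$ be the set of $y$ with $P(y,\infty)\ge n^{-2}$ and $|U(y)|\le C_2\log n$. For large $n$, $G$ contains $I_2,\dots,I_{J-1}$. With probability approaching one, it also contains all the $X_i$. If $y\in G$, Markov's inequality provides a $z>y$ with $e^{\xi(z)}\le4n^2$ and $|U(z)|\le C_2\log n$. Since $\xi(y)\le\xi(z)+\delta[U(z)-U(y)]$,

$$|\xi|\le C(1+\delta)\log n\qquad\text{on }G.\tag{A.6}$$

*The inner intervals.* For $2\le j\le J-1$, let $\xi_j$ be the conditional $P$-mean of $\xi$ on $I_j$, and let $\Delta_j$ be the increment of $U$ over $I_j$. For $3\le j\le J-2$, put $\Delta_j^*=\Delta_{j-1}+\Delta_j+\Delta_{j+1}$.

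The increment of $\xi+\delta U$ over $I_j$ is at most the difference of its means on $I_{j+1}$ and $I_{j-1}$. So the total variation $v_j$ of $\xi$ on $I_j$ satisfies

$$v_j\le|\xi_{j-1}|+|\xi_{j+1}|+2\delta\Delta_j^*.$$

Integration by parts gives $n\int_{I_j}\xi\,d(P_n-P)\le D_j(|\xi_j|+2v_j)$. Also, by Jensen's inequality,

$$n\int_{O^c}\xi\,dP=n\int_{O^c}[e^\xi-1-\rho(\xi)]\,dP\le1+nP(O)-\sum_{j=3}^{J-2}np_j\rho(\xi_j).$$

Let $D_j^*=2(D_{j-1}+D_j+D_{j+1})$. Use (A.6) for the observations in $O$, and for $\xi_2$ and $\xi_{J-1}$. Then

$$\sum_i\xi(X_i)\le(1+\delta)O_p(n^{1/4}\log n)+\sum_{j=3}^{J-2}\big[D_j^*|\xi_j|-np_j\rho(\xi_j)\big]+4\delta\sum_{j=3}^{J-2}D_j\Delta_j^*,\tag{A.7}$$

where the $O_p$ term depends on neither $r$ nor $\delta$. The first term is negligible, because $J\ge n^{0.3}$ and $\sqrt{n/J}\ge n^{1/3}$.

*The two sums.* The probability that $D_j^*>np_j$ for some $j$ is at most

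$$C\sum_j(np_j)^{-1}\le CJ^{5/2}/n\to0.$$

Outside that event, (A.1) bounds the first sum in (A.7) by $\sum_jD_j^{*2}/(np_j)$. This has expectation at most $CJ$.

For the second sum, let $\pi(y)=P(-\infty,y]\wedge P(y,\infty)$. If $y\in I_j$ and $2\le j\le J-1$, then $p_j\le C\pi(y)^{3/5}/J$. Therefore

$$E\sum_{j=3}^{J-2}D_j\Delta_j^*\le C\sum_{j=2}^{J-1}\sqrt{np_j}\,\Delta_j\le C\sqrt{n/J}\int\pi^{3/10}\,dU.$$

The integral is finite, because $U$ is continuous and increasing and $\pi\le Ce^{-c|U|}$. Neither of the two random bounds involves $r$ or $\delta$, so Markov's inequality completes the proof. ∎

## References

Balabdaoui, F., Jankowski, H., Pavlides, M., Seregin, A. and Wellner, J. A. (2011). On the Grenander estimator at zero. *Statist. Sinica* **21**, 873-899.

Brown, L. D. (1986). *Fundamentals of Statistical Exponential Families.* Institute of Mathematical Statistics, Hayward.

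Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Ann. Statist.* **9**, 586-596.

Kulikov, V. N. and Lopuhaä, H. P. (2006). The behavior of the NPMLE of a decreasing density near the boundaries of the support. *Ann. Statist.* **34**, 742-768.

Ma, T., Verchand, K. A., Berrett, T. B., Wang, T. and Samworth, R. J. (2024). Estimation beyond missing (completely) at random. arXiv:2410.10704.

Marshall, A. W. (1970). Discussion of Barlow and van Zwet's paper. In *Nonparametric Techniques in Statistical Inference* (Edited by M. L. Puri), 174-176. Cambridge University Press.

Meyer, M. and Woodroofe, M. (2000). On the degrees of freedom in shape-restricted regression. *Ann. Statist.* **28**, 1083-1104.

Robertson, T., Wright, F. T. and Dykstra, R. L. (1988). *Order Restricted Statistical Inference.* John Wiley.

Rufibach, K. (2011). Selection models with monotone weight functions in meta analysis. *Biom. J.* **53**, 689-704.

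Sun, J. and Wang, B. (2006). Sieve estimates for biased survival data. *IMS Lecture Notes Monogr. Ser.* **50**, 127-143.

Sun, J. and Woodroofe, M. (1996). Adaptive smoothing for a penalized NPMLE of a non-increasing density. *J. Statist. Plann. Inference* **52**, 143-159.

Sun, J. and Woodroofe, M. (1997). Semi-parametric estimates under biased sampling. *Statist. Sinica* **7**, 545-575.

van de Geer, S. (1993). Hellinger-consistency of certain nonparametric maximum likelihood estimators. *Ann. Statist.* **21**, 14-44.

Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.* **23**, 339-362.

Woodroofe, M. and Sun, J. (1993). A penalized maximum likelihood estimate of $f(0+)$ when $f$ is non-increasing. *Statist. Sinica* **3**, 501-515.

Woodroofe, M. and Sun, J. (1999). Testing uniformity versus a monotone density. *Ann. Statist.* **27**, 338-360.
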